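# BAYES OPTIMALITY OF LINEAR CLASSIFIERS BASED ON SHORT WORDS IN NOISY CHARACTER SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Character sequences are commonly classified by linear functions of their word counts, and this is optimal under Markov models. We show that a little observation noise makes the Markov assumption unnecessary. Suppose that each class is a stationary source with $\beta$-mixing coefficients $O(e^{-n/\tau})$, and that each character is corrupted independently with probability $\varepsilon>0$. A sequence of length $d$ is then close in total variation to a Markov chain whose order is a power of $\log d$. A linear classifier based on words of that length attains the Bayes risk up to any negative power of $d$. In the worst case, the required exponent of $\log d$ lies between $\tau\log(1/\varepsilon)$ and $\tau\log(1/\varepsilon)+8$. Under exponential $\psi$-mixing, words of length of order $(\log d)^2$ are necessary and sufficient. Without noise, no word length $o(d)$ suffices, even for 1-dependent hidden Markov models.

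**Key words and phrases:** Bayes risk, Markov approximation, mixing coefficients, mutual information, noise stability, word length.

## 1. Introduction

Character sequences are seldom recorded exactly, as two examples illustrate. A DNA segment that is to be assigned to a species or a functional class carries point mutations and sequencing errors. A scanned document that is to be assigned to a language or an author carries misread characters. In both cases, a standard method is to count short words and apply a linear classifier to the counts (see, e.g., Leslie, Eskin, and Noble (2002)). In neither case is there much reason to believe that the source is Markov.

Let $S$ be an alphabet of $s$ characters. Suppose that $J$ classes have priors $\pi_1,\ldots,\pi_J$ and distributions $G_1,\ldots,G_J$ on $S^d$, and let $\Delta_B$ be the Bayes risk. For $\mathbf x\in S^d$ and $k\le d$, let $\mathbf T_{\mathbf x}(k)$ consist of the counts of all $k$-words in $\mathbf x$ and the indicators of its initial $(k-1)$-word. A linear classifier assigns $\mathbf x$ to a class maximizing $\boldsymbol\gamma_j\mathbf T_{\mathbf x}(k)$, for given row vectors $\boldsymbol\gamma_j$, with ties going to the smallest index. Let $\Delta^{\mathcal L}(k)$ be the least misclassification probability of such a classifier.

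Dutta, Chaudhuri, and Ghosh (2014) observed that $\Delta^{\mathcal L}(k)=\Delta_B$ for Markov models of order less than $k$. For two arbitrary distributions and fixed $d$, they constructed a classifier whose risk converges to the best linear risk. Their results on Bayes risk consistency assume that the Bayes boundary is linear, although their classifiers also came close to the Bayes risk on simulated hidden Markov data. This leaves open how much is lost when no Markov model holds. Since $\Delta^{\mathcal L}(d)=\Delta_B$ always, the question is how small $k$ can be relative to $d$. We answer it for sources of which only a mixing rate is known. Mixing alone turns out to be insufficient, while mixing with any fixed amount of noise brings the word length down to a power of $\log d$.

Section 2 shows that noisy mixing sequences are approximately Markov, and Section 3 draws the consequences for linear classifiers. Section 4 gives lower bounds on the word length and the training sample size. We close with some remarks in Section 5, and the proofs are collected in the Appendix.

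## 2. Markov Approximation of Noisy Sequences

Let $(Y_t)_{t\in\mathbb Z}$ be a stationary sequence with values in $S$. Write $\beta(n)$ for the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t>n}$ and the product of their laws. Write
$$\psi(n)=\sup\Big|\frac{P(A\cap B)}{P(A)P(B)}-1\Big|,$$
where $A$ and $B$ are non-null events determined by these two halves, respectively. Then $\beta(n)\le\psi(n)$ (see Bradley (2005)).

The observed sequence $(X_t)$ is a noisy copy of $(Y_t)$. Independently at each site, with probability $\varepsilon$, the character is replaced by a draw from a fixed distribution on $S$.

Fix $K\ge1$, $\tau>0$ and $0<\varepsilon<1$, and put
$$\lambda=\tau\log(1/\varepsilon).$$
Let $\mathcal M_\beta$ be the family of all observed sequences whose source satisfies $\beta(n)\le Ke^{-n/\tau}$ for $n\ge K$. Define $\mathcal M_\psi\subset\mathcal M_\beta$ in the same way using $\psi$. Throughout, $C$ and $c$ denote positive constants depending at most on $(s,K,\tau,\varepsilon)$.

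For suitable $K$ and $\tau$, the sources allowed in $\mathcal M_\psi$ include all finitely dependent sequences and all functions of finite irreducible aperiodic Markov chains. Those allowed in $\mathcal M_\beta$ include functions of geometrically ergodic chains on general spaces. The form of the noise is also less special than it appears.

**Fact 1:** *Suppose that a stationary latent sequence, on any space, is observed through a memoryless channel $W$ with $\sum_{x\in S}\inf_yW(x|y)\ge\varepsilon$. Then $W(x|y)=(1-\varepsilon)W'(x|y)+\varepsilon r(x)$ for a channel $W'$ and a distribution $r$. Taking $Y$ to be the output of $W'$ gives the model above, with no increase in the mixing coefficients.*

We measure the departure from a Markov model of order $k$ by
$$\Gamma(k)=\sup_{n\ge k}E\sum_{x\in S}\big|P(X_0=x\mid X_{-1},\ldots,X_{-n})-P(X_0=x\mid X_{-1},\ldots,X_{-k})\big|.$$
Replacing the conditional distributions one site at a time gives the following bound.

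**Fact 2:** *Let $G$ be the law of $(X_1,\ldots,X_d)$, and let $G^{(k)}$ be the corresponding law for the stationary Markov chain of order $k$ with the same $(k+1)$-word probabilities. Then $\|G-G^{(k)}\|_1\le d\,\Gamma(k)$.*

Our main results bound $\Gamma(k)$ uniformly over the two families.

**Theorem 1.** *For every sequence in $\mathcal M_\beta$ and every $k\ge1$,*
$$\Gamma(k)\le C\exp\{-k^{1/(\lambda+8)}\}.$$

**Theorem 2.** *For every sequence in $\mathcal M_\psi$ and every $k\ge1$,*
$$\Gamma(k)\le C\exp\{-c\sqrt k\}.$$

Mixing controls the dependence between two parts of a sequence when the characters between them are deleted. In $\Gamma(k)$, those characters are conditioned upon, and conditioning can create dependence at any distance. However, the function that carries this dependence must nearly vanish when any long interval of the intervening characters is averaged out. The proofs show that such a function cannot survive independent noise either.

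Earlier exponential bounds on quantities like $\Gamma(k)$ use an underlying Markov or Gibbs structure. See Birch (1962) and Travers (2014) for finite hidden Markov models, and Zhang and Gopalakrishnan (2025) for noisy Gibbs distributions at high temperature. Work on Markov approximation of general processes, such as Csiszár and Talata (2010), assumes a rate of continuity for the conditional probabilities. Following van Handel (2009), Tong and van Handel (2014) proved that $\beta$-mixing is preserved under conditioning on nondegenerate observations, even for non-Markov sources. Theirs is the closest result to Theorem 1, but it gives no rate. Sharan et al. (2018) bounded the average Kullback–Leibler loss per character of a Markov predictor of order $k$ by $I/k$, where $I$ is the mutual information between past and future. This needs no noise, but the resulting bound $dI/k$ for a whole sequence does not tend to zero for any $k\le d$.

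## 3. Linear Classifiers Without Markov Models

Suppose now that each $G_j$ is the law of $d$ consecutive characters of a sequence in $\mathcal M_\beta$. Fix $a>0$, and put
$$k_d=1+\big\lceil\{(a+1)\log d\}^{\lambda+8}\big\rceil.$$
If all the sequences belong to $\mathcal M_\psi$, take instead $k_d=1+\lceil\{(a+1)c^{-1}\log d\}^2\rceil$, with $c$ as in Theorem 2.

For two classes, the regression depth (RD) classifier of Dutta, Chaudhuri, and Ghosh (2014) minimizes the prior-weighted training error over linear classifiers. Its word length is chosen from $\{1,\ldots,\bar k\}$ by $V$-fold cross-validation, after which it is fitted to the whole training sample.

**Theorem 3.** *Let $k_d\le k\le d$, and let the priors be arbitrary.*

*(a) The best linear classifier satisfies $\Delta^{\mathcal L}(k)\le\Delta_B+Cd^{-a}$.*

*(b) Let $\mathbf X\sim G_j$, and draw $\mathbf X'$ uniformly from the sequences with $\mathbf T_{\mathbf X'}(k)=\mathbf T_{\mathbf X}(k)$. The law of $\mathbf X'$ is within $Cd^{-a}$ of $G_j$ in total variation.*

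*(c) Let $J=2$, with at least $n\ge V\ge2$ training sequences in each class. The cross-validated RD classifier with $\bar k=k$ has misclassification probability at most*
$$\Delta_B+Cd^{-a}+C\sqrt{Vs^k/n}.$$

The distributions may vary with $d$ and need not be separated. The theorem therefore covers problems in which the Bayes risk stays away from zero for long sequences. Part (b) says that word counts are asymptotically sufficient, in Le Cam's sense, for the whole nonparametric family. Any procedure based on the full sequence can be imitated from the counts, at a cost of $Cd^{-a}$ in risk for losses in $[0,1]$.

## 4. Examples Requiring Long Words

The next theorem shows that the noise is indispensable, and that the difference between Theorems 1 and 2 is real. In this section there are two classes with equal priors.

**Theorem 4.** *Let $k=k(d)$. In each of the following cases there are pairs of sources, one pair for each $d$, such that $\Delta_B\to0$ and $\Delta^{\mathcal L}(k)\to1/2$ as $d\to\infty$.*

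*(a) There is no noise, both sources are binary hidden Markov models with $\psi(1)=0$, and $k=o(d)$.*

*(b) Both observed sequences are binary and belong to $\mathcal M_\psi$, and $k=o((\log d)^2)$.*

*(c) Both observed sequences belong to $\mathcal M_\beta$ with $s=7$, and $k\le(\log d)^\kappa$ for a fixed $1\le\kappa<\lambda$.*

Thus the optimal word length over $\mathcal M_\psi$ has exact order $(\log d)^2$. Over $\mathcal M_\beta$ with $s\ge7$, the optimal exponent of $\log d$ lies between $\max\{2,\lambda\}$ and $\lambda+8$. In particular, exponential mixing and noise do not give a uniform exponential bound on $\Gamma(k)$.

The example in (a) is a biased form of the parity example in filtering theory, which goes back to Kaijser (1975). In (b), the classes differ by a small bias in a product of about $\log d$ characters placed about $\log d$ apart. In (c), the factors of the product are stored in rare runs of repeated characters, which protect them from the noise.

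Theorem 3(c) uses a training sample of quasi-polynomial size in $d$. No method can reduce this to a polynomial.

**Theorem 5.** *There is a $c>0$ with the following property. For any classifier trained on at most $d^{\,c\log\log d}$ sequences per class, there is a pair of binary sequences in $\mathcal M_\psi$ for which $\Delta_B=o(1)$, while the classifier has misclassification probability at least $1/2-o(1)$.*

## 5. Concluding Remarks

For noisy, exponentially mixing sequences, neither the reduction to short words nor the restriction to linear boundaries costs anything asymptotically. The bounds describe the worst case and their constants are large, so they do not replace cross-validation for choosing $k$ in practice.

We have not determined the exact exponent over $\mathcal M_\beta$, nor the exact training sample size. Over $\mathcal M_\psi$, the latter lies between $d^{\,c\log\log d}$ and $d^{\,C\log d}$. Insertions and deletions are outside our noise model.

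## Appendix: Proofs and Mathematical Details

Intervals consist of integers, and $X_{(u,v]}=(X_{u+1},\ldots,X_v)$. Since the noise is independent across sites, the mixing bounds remain valid when any of the $Y_t$ are replaced by $X_t$.

The mixing coefficients are unchanged by time reversal. For Theorems 1 and 2, we may therefore condition on the sites $1,\ldots,n$. Fix $n\ge k$ and $x\in S$, and write $X_{\le u}=X_{(0,u]}$ and $Y_{>v}=Y_{(v,n]}$. For $0\le u\le v\le n$, define
$$f_{u,v}=P(X_0=x\mid X_{\le u},Y_{>v}),\qquad m_u=P(X_0=x\mid X_{\le u}),$$
$$f_u=f_{u,u},\qquad h_u=f_u-m_u,\qquad \rho(u)=E|h_u|.$$
Conditioning on both observed and hidden variables in this way goes back to Birch (1962).

Adding $X_{(t,n]}$ to the conditioning does not change $f_t$. Hence
$$E(f_t\mid X_{\le u},Y_{>v})=f_{u,v}\qquad(t\le u\le v).$$
In particular, $m_n-m_k=E(h_k\mid X_{\le n})$, so it suffices to bound $\rho(k)$ uniformly in $n$ and $x$. We also have
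$$\rho(v)\le2\rho(t)\quad(t\le v),\qquad E|f_{u,v}-m_u|\le2\beta(v-u).\tag{A.1}$$
The first inequality holds because $h_v=E(h_t\mid X_{\le v},Y_{>v})-E(h_t\mid X_{\le v})$. The left side of the second equals $E[(1_{\{X_0=x\}}-m_u)\operatorname{sgn}(f_{u,v}-m_u)]$. This integrand is bounded by one and has mean zero under the product of the laws of $X_{[0,u]}$ and $Y_{>v}$.

Let $M$ be an integer, sufficiently large in terms of $(s,K,\tau,\varepsilon)$. Put $\delta=1/32$ and
$$g=\lceil\tau(2M+\log K)\rceil,\qquad \alpha=\frac1{g\log^2g},\qquad b=\lceil\tau\log(K/\alpha)\rceil,$$
$$\ell=\lceil\varepsilon^{-b}g^2\log^2g\rceil,\qquad w=\lceil4M/\alpha^2\rceil,\qquad L=w(\ell+g).$$
Then $\beta(g)\le e^{-2M}$, $\beta(b)\le\alpha$, $b\le C\log g$, and $L\le M^{\lambda+5}(\log M)^C$.

**Lemma 1.** *Let $t+L\le n$, and let $h$ be a function of $(X_{\le t},Y_{>t})$ with $|h|\le1$ and $E|h|\ge e^{-M}$. There are $u$ and $v=u+g$ in $[t,t+L]$ such that*
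$$E|E(h\mid X_{\le v},Y_{>v})|\le E|E(h\mid X_{\le u},Y_{>v})|+\delta E|h|.$$

**Proof.** Put $Z=\operatorname{sgn}h$, and define $\nu$ by $d\nu/dP=|h|/E|h|\le e^M$. Under $\nu$, the noise at sites beyond $t$ keeps its law and remains independent of $(X_{\le t},Y_{>t})$. All mutual informations $I$ below are computed under $\nu$. For any $\sigma$-field $\mathcal G$,
$$E|E(h\mid\mathcal G)|=E|h|\;E_\nu|E_\nu(Z\mid\mathcal G)|.$$
By Pinsker's and Jensen's inequalities, it is enough to find $u$ and $v=u+g$ with
$$I(Z;X_{(u,v]}\mid X_{\le u},Y_{>v})\le\delta^2/2.\tag{A.2}$$

*Step 1: a window on which $\nu$ is close to $P$.* Place $w$ windows of length $\ell$ in $(t,t+L]$, separated by gaps of length $g$. Suppose that on every window the laws of $Y$ under $\nu$ and $P$ are more than $\alpha$ apart in total variation. Choose an event $A_i$ in the $i$th window with $\nu(A_i)-P(A_i)>\alpha$, and put $F=\sum_i\{1_{A_i}-P(A_i)\}$.

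Since $F\le w$ and $E_\nu F>\alpha w$, we have $\nu(F>\alpha w/2)\ge\alpha/2$. Under $P$, the joint law of the windows is within $w\beta(g)$ of the product of their laws. Hoeffding's (1963) inequality then gives
$$\alpha/2\le e^M\{e^{-\alpha^2w/2}+w\beta(g)\}\le(1+w)e^{-M},$$
which is false for large $M$. So the two laws are within $\alpha$ on some window $(a,z]$.

*Step 2: the window shares little information with its exterior.* Put $O=(X_{\le a},Y_{>z})$, $U=(Z,O)$ and $Y^\circ=Y_{(a+g,z-g]}$. Under $P$, the law of $(O,Y^\circ)$ is within $3\beta(g)$ of the product $\Pi$ of its two marginals. Let $B$ be the set on which this law exceeds $2\Pi$. Then $P(B)\le6\beta(g)$, and so $\nu(B)\le6e^{-M}$.

Under $\nu(\cdot\mid B^c)$, the pair has density at most $4e^M$ with respect to $\Pi$. Mutual information is at most the relative entropy with respect to any product law. Conditioning on $1_B$, we get
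$$I(O;Y^\circ)\le\log2+6e^{-M}\ell\log s+\log(4e^M).$$
Restoring $Z$ and the $2g$ omitted characters adds at most $\log2+2g\log s$. Thus
$$I(U;Y_{(a,z]})\le Cg.\tag{A.3}$$

*Step 3: an interval on which the noise destroys little information.* For $a\le i\le j\le z$, put
$$\Psi(i,j)=I(U;X_{(a,i]},Y_{(j,z]}),\qquad\Psi(i)=\Psi(i,i).$$
The noise in the window is independent of $(U,Y_{(a,z]})$, so $\Psi(i)$ is nonincreasing. Reveal whether or not all characters in $(i,j]$ were replaced, which is independent of $U$. If they were, $X_{(i,j]}$ is pure noise, and otherwise data processing applies. This standard comparison with an erasure channel (see Polyanskiy and Wu (2017)) gives
$$\Psi(j)\le\varepsilon^{j-i}\Psi(i,j)+(1-\varepsilon^{j-i})\Psi(i).$$
Using also $\Psi(j)\le\Psi(i)$, we obtain
$$I(U;X_{(i,j]}\mid X_{(a,i]},Y_{(j,z]})=\Psi(j)-\Psi(i,j)\le\varepsilon^{-(j-i)}\{\Psi(i)-\Psi(j)\}.\tag{A.4}$$
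We next use a pigeonhole argument of the kind found in Montanari (2008). The window contains $\lfloor\ell/g\rfloor$ disjoint intervals of length $g$. By (A.3), one of them, $(u,v]$, satisfies
$$\Psi(u)-\Psi(v)\le Cg^2/\ell\le C\varepsilon^b/\log^2g.\tag{A.5}$$

*Step 4: deleting that interval.* By the chain rule, the left side of (A.2) equals
$$\sum_{j=u+1}^{v-b}I(Z;X_j\mid X_{\le j-1},Y_{>v})+I(Z;X_{(v-b,v]}\mid X_{\le v-b},Y_{>v}).\tag{A.6}$$
We use the inequality $I(A;B\mid D,D')\le I(A,D';B\mid D)$. With (A.4), it bounds the last term by $\varepsilon^{-b}\{\Psi(v-b)-\Psi(v)\}$. Since $j+b\le v$, it bounds the $j$th term of the sum by
$$I(U,Y_{(j+b,z]};X_j\mid X_{(a,j-1]})=I(Y_{(j+b,z]};X_j\mid X_{(a,j-1]})+I(U;X_j\mid X_{(a,j-1]},Y_{(j+b,z]}).$$
By (A.4), the second term on the right is at most $\varepsilon^{-b-1}\{\Psi(j-1)-\Psi(j+b)\}$.

For the first term, Step 1 shows that the $\nu$-law of $(X_{(a,j]},Y_{(j+b,z]})$ is within $\beta(b)+3\alpha\le4\alpha$ of the product of its marginals. Adding $Y_{(j+b,z]}$ to the conditioning therefore changes the conditional law of $X_j$ by at most $16\alpha$ in expected $\ell^1$ distance. Two laws on $S$ at $\ell^1$ distance $y$ have entropies within $Cy\log(10/y)$ of each other, and this bound is concave and increasing on $[0,2]$. So the first term is at most $C\alpha\log(1/\alpha)$.

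Summing over $j$ and using (A.5), we see that (A.6) is at most
$$Cg\alpha\log(1/\alpha)+(b+2)\varepsilon^{-b-1}\{\Psi(u)-\Psi(v)\}\le C/\log g.$$
This proves (A.2) for large $M$. ∎

**Proof of Theorem 1.** Put $w'=\lceil2(M+1)/\delta^2\rceil$. We show that
$$\rho(k)\le2e^{-M}\quad\text{whenever }k\ge2Mw'L.\tag{A.7}$$
Since $2Mw'L\le M^{\lambda+8}$ for large $M$, the theorem follows by taking $M=\lfloor k^{1/(\lambda+8)}\rfloor$ and enlarging $C$ to cover small $k$.

If (A.7) fails, (A.1) gives $\rho(t)\ge e^{-M}$ for all $t\le k$. Fix $t$ with $t+w'L\le k$, and put $t_i=t+iL$. As $Eh_t=0$, the functions $\phi^\pm=2h_t^\pm/\rho(t)$ are probability densities bounded by $2e^M$. Let $\phi_i^\pm=E(\phi^\pm\mid X_{\le t_i})$.

The numbers $E\phi_i^\pm\log\phi_i^\pm$ lie in $[0,M+1]$. By Pinsker's inequality, their increments are at least $(E|\phi_{i+1}^\pm-\phi_i^\pm|)^2/2$. Since $m_{t_i}-m_t=\rho(t)(\phi_i^+-\phi_i^-)/2$,
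$$\sum_{i<w'}\big(E|m_{t_{i+1}}-m_{t_i}|\big)^2\le2(M+1)\rho(t)^2.$$
As $(m_u)$ is a martingale, some $t'=t_i$ with $i<w'$ therefore satisfies
$$E|m_u-m_{t'}|\le\delta\rho(t)\quad\text{for all }u\in[t',t'+L].$$

Apply Lemma 1 at $t'$ to $h_{t'}$. Together with (A.1), it gives $u$ and $v=u+g$ in $[t',t'+L]$ such that
$$E|f_v-m_{t'}|\le E|f_{u,v}-m_{t'}|+\delta\rho(t')\le2\beta(g)+3\delta\rho(t).$$
Hence $\rho(v)\le2\beta(g)+4\delta\rho(t)$, and (A.1) yields
$$\rho(t+w'L)\le4e^{-2M}+\rho(t)/4\le\rho(t)/2.$$
Starting from $\rho(0)\le1$, we reach $\rho(2Mw'L)\le4^{-M}<e^{-M}$, a contradiction. ∎

Theorem 2 rests on a contraction estimate that does not deteriorate with the length of the interval. Let $\mu$ be a law on $S^\Lambda$, with $\Lambda$ finite. For $H\subset\Lambda$, put
$$\mathcal E_H(f)=E_\mu\operatorname{Var}_\mu(f\mid Y_{\Lambda\setminus H})=\min_\phi E_\mu\{f-\phi(Y_{\Lambda\setminus H})\}^2,$$
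which increases with $H$. Let $H$ contain each site independently with probability $p$. Define $\operatorname{gap}_p(\mu)$ as the largest $\gamma\le1$ such that $E_H\mathcal E_H(f)\ge\gamma\operatorname{Var}_\mu f$ for all $f$. We need three properties.

(i) $\operatorname{gap}_p(\mu\otimes\mu')=\min\{\operatorname{gap}_p(\mu),\operatorname{gap}_p(\mu')\}$. Indeed, $\operatorname{gap}_p(\mu)$ is the spectral gap of $f\mapsto E_HE_\mu(f\mid Y_{\Lambda\setminus H})$. This operator is self-adjoint with spectrum in $[0,1]$, and for a product law it is a tensor product.

(ii) If $c_1\mu'\le\mu\le c_2\mu'$, then $\operatorname{gap}_p(\mu)\ge(c_1/c_2)\operatorname{gap}_p(\mu')$. This follows from the representation as a minimum, as in Holley and Stroock (1987).

(iii) For fixed $F\subset\Lambda$, we have $E_H\mathcal E_{H\cup F}(f)\ge\operatorname{gap}_p(\mu_{\Lambda\setminus F})\operatorname{Var}f$, where $\mu_{\Lambda\setminus F}$ is the marginal. To see this, put $\bar f=E(f\mid Y_{\Lambda\setminus F})$. Then $\mathcal E_{H\cup F}(f)=\mathcal E_F(f)+\mathcal E_{H\cup F}(\bar f)$ and $\operatorname{Var}f=\mathcal E_F(f)+\operatorname{Var}\bar f$.

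**Lemma 2.** *For a sequence in $\mathcal M_\psi$, the law $\mu$ of $Y$ on any finite interval satisfies $\operatorname{gap}_\varepsilon(\mu)\ge c$.*

**Proof.** We use bisection (see Martinelli (1999)), spending a little of the noise at each scale to make the cut. Let $\gamma_j(p)$ be the infimum of $\operatorname{gap}_p$ over intervals of length at most $N_j=(4/3)^j$. Put $b_j=\lceil\sqrt j\rceil$ and $q_j=j^{-2}$, with $j$ large.

Take an interval with length in $(N_j,N_{j+1}]$. Its middle half contains at least $N_j/(3b_j)$ disjoint subintervals of length $b_j$. Let $H$ and $H'$ be independent random sets with densities $p$ and $q_j$. Except with probability
$$\delta_j=\exp\{-q_j^{b_j}N_j/(3b_j)\}$$
or less, $H'$ contains one of these subintervals, say $F$.

Removing $F$ leaves two intervals of length at most $N_j$. Their joint law lies between $1-\psi(b_j)$ and $1+\psi(b_j)$ times the product of their laws. Condition on $H'$ and apply (iii), (ii) and (i). As $H\cup H'$ has density at most $p+q_j$,
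$$\gamma_{j+1}(p+q_j)\ge(1-\delta_j)\frac{1-\psi(b_j)}{1+\psi(b_j)}\,\gamma_j(p).$$
Here shorter intervals are covered by monotonicity in $p$.

The sequences $q_j$, $\delta_j$ and $Ke^{-b_j/\tau}$ are summable. Choose $j_0$ so large that the argument applies with positive factors for $j\ge j_0$, and $\sum_{j\ge j_0}q_j\le\varepsilon/2$. The event that $H$ is the whole interval gives $\gamma_{j_0}(\varepsilon/2)\ge(\varepsilon/2)^{N_{j_0}}$. Iteration completes the proof. ∎

**Proof of Theorem 2.** Fix an integer $b_0\ge K$ with $Ke^{-b_0/\tau}\le1/3$. Now let $g$ be any integer greater than $2b_0$, and put $v=u+g\le n$ and $O=(X_{\le u},Y_{>v})$.

The conditional law of $Y_{(u+b_0,v-b_0]}$ given $O$ lies between $(2/3)^2/(4/3)=1/3$ and $(4/3)^2/(2/3)=8/3$ times its unconditional law. By (ii) and Lemma 2, its gap is at least a positive constant.

Let $H$ be the set of replaced sites in $(u,v]$. It contains the first $b_0$ and the last $b_0$ sites with probability $\varepsilon^{2b_0}$. Revealing $H$ can only decrease the expected conditional variance, and the replacement characters carry no information. Hence (iii) gives a constant $\gamma=\gamma(K,\tau,\varepsilon)\in(0,1)$ such that
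$$E\operatorname{Var}(f_u\mid O,X_{(u,v]})\ge E\operatorname{Var}(f_u\mid O,H,Y_{(u,v]\setminus H})\ge\gamma E\operatorname{Var}(f_u\mid O).$$

Put $R(u)=Eh_u^2=Ef_u^2-Em_u^2$, which is nonincreasing. The left side above equals $Ef_u^2-Ef_v^2\le R(u)-R(v)$. By (A.1),
$$E\operatorname{Var}(f_u\mid O)=R(u)-E(f_{u,v}-m_u)^2\ge R(u)-2\beta(g).$$
Therefore
$$R(u+g)-2\beta(g)\le(1-\gamma)\{R(u)-2\beta(g)\}.$$
For large $k$, take $g=\lfloor\sqrt k\rfloor$ and iterate $g$ times. This gives $\rho(k)^2\le R(k)\le(1-\gamma)^g+2Ke^{-g/\tau}$, and the theorem follows. ∎

**Proof of Theorem 3.** By Fact 2 and Theorems 1 and 2, $\|G_j-G_j^{(k-1)}\|_1\le Cd^{-a}$. Perturb these Markov models slightly so that all initial and transition probabilities are positive. The bound persists with a larger $C$.

The log-likelihoods of the Markov models are linear in $\mathbf T_{\mathbf x}(k)$. So are constants, since the initial indicators sum to one. Their Bayes rule is thus a linear classifier. The risk of any rule changes by at most $Cd^{-a}$ when the $G_j$ are replaced by these models, which proves (a).

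Each Markov likelihood is a function of $\mathbf T_{\mathbf x}(k)$, so the randomization in (b) leaves the Markov laws invariant. Randomization does not increase total variation, and (b) follows from the triangle inequality.

For (c), $\mathbf T_{\mathbf x}(k')$ is a linear function of $\mathbf T_{\mathbf x}(k)$ when $k'\le k$. All the classifiers involved are therefore half-spaces in at most $2s^k$ dimensions. Let $\Xi$, $\Xi_v$ and $\Xi_{-v}$ be the largest deviations between empirical and true risk over these half-spaces, using the whole sample, the $v$th fold and its complement, respectively.

For a class of sets of VC dimension $D$, the expected largest deviation between empirical and true probabilities from $m$ i.i.d. observations is at most $C\sqrt{D/m}$ (Devroye and Lugosi (2001)). So each of our deviations has mean at most $C\sqrt{Vs^k/n}$.

Let $\widehat\Delta_R$ be the cross-validated error and $\hat k$ its minimizer. The final classifier has conditional risk at most $\Delta^{\mathcal L}(\hat k)+2\Xi$, and
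$$\Delta^{\mathcal L}(\hat k)\le\widehat\Delta_R(\hat k)+\frac1V\sum_v\Xi_v\le\widehat\Delta_R(k)+\frac1V\sum_v\Xi_v\le\Delta^{\mathcal L}(k)+\frac2V\sum_v(\Xi_v+\Xi_{-v}).$$
Taking expectations and using (a) proves (c). ∎

The lower bounds need two more lemmas. Let $P$ be a product law on a finite interval of sites, divided into consecutive blocks. Every function has an orthogonal Hoeffding decomposition $f=\sum_Bf^B$, indexed by sets $B$ of blocks. Write $f^{<r}=\sum_{0<|B|<r}f^B$.

**Lemma 3.** *Let $\phi=1_{\{F\ge0\}}$, where $F$ is a sum of functions, each depending on at most two adjacent blocks. If $Q$ has density $D$ with respect to $P$, then for $r\ge2$,*
$$|E_Q\phi-E_P\phi|\le\|D^{<r}\|_2+Cr^{-1/4}\|D\|_2.$$

**Proof.** Peres (2004) proved that a half-space indicator of independent fair bits changes value with probability at most $C\sqrt p$ when each bit is flipped independently with probability $p\le1/2$. Here $C$ is absolute.

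As in Blais, O'Donnell, and Wimmer (2010), the bound extends to thresholds of sums of functions of independent blocks, each resampled with probability $p$. To see this, condition on two independent copies of every block and let a fair bit choose between them.

Given the even blocks, $F$ is such a sum in the odd blocks, and conversely. Resampling the two groups in turn, with $p=1/r$, changes $\phi$ with probability at most $Cr^{-1/2}$. This probability equals
$$2\sum_B\{1-(1-1/r)^{|B|}\}\|\phi^B\|_2^2\ge\sum_{|B|\ge r}\|\phi^B\|_2^2.$$
Now split $E_P\{\phi(D-1)\}$ at $|B|=r$ and apply the Cauchy–Schwarz inequality. ∎

The next construction is a signed version of the one in Shearer (1985). Under $P$, let $\zeta_t=(\sigma_t,\omega_t)$ be i.i.d., where $\sigma_t$ is a fair sign independent of the finite-valued $\omega_t$. A *pattern* of length $L\ge2$ is a function $\chi(\zeta_1,\ldots,\zeta_L)$ with $|\chi|\le1$ that is odd in $\sigma_1$ and odd in $\sigma_L$. Let $\chi_t$ be its translate to $[t,t+L)$.

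For $0<\eta\le1/(4L)$ and a finite interval $\Lambda$, put
$$D_\Lambda=\sum_T\prod_{t\in T}\eta\chi_t.$$
The sum runs over all sets $T$, including the empty one, for which the intervals $[t,t+L)$, $t\in T$, are disjoint and contained in $\Lambda$.

**Lemma 4.** *The $D_\Lambda$ are the densities with respect to $P$ of a stationary law $Q$, under which $(\omega_t)$ keeps its law and $\psi(0)\le2\eta L$. Moreover, the following hold for any pattern $\chi'$ of length $L$.*

*(a) If $D'_\Lambda$ is built from $\chi'$, then $E_PD_\Lambda D'_\Lambda\le\exp\{|\Lambda|\eta^2|E_P\chi\chi'|\}$.*

*(b) If $L\le d/2$, a test based on $\sum_{t=1}^{d-L+1}\chi'_t$ distinguishes $P$ from $Q$ with both error probabilities at most $8/\{d\eta^2(E_P\chi\chi')^2\}$.*

*(c) Suppose that $\chi$ vanishes when averaged over any interval of $g$ sites that meets $[1,L]$. Then $\psi(g)=0$ under $Q$. For blocks of length $l\ge g$, we also have $D_\Lambda^{<r}=0$ with $r=\lfloor L/l\rfloor-1$.*

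**Proof.** For intervals of length at least $L$,
$$D_{[i,j]}=D_{[i,j-1]}+\eta\chi_{j-L+1}D_{[i,j-L]},$$
and shorter intervals have $D=1$. Since $(1-2\eta)^{-L}\le2$, induction shows that $D>0$ and that adding a site on the right multiplies $D$ by a factor in $[1-2\eta,1+2\eta]$. The same holds on the left.

Averaging over an end site removes exactly the terms that involve it, so the densities are consistent and stationary. Averaging over all the signs leaves $1$, so the law of $(\omega_t)$ is unchanged.

For $i\le0<j$, the difference $D_{[i,j]}-D_{[i,0]}D_{[1,j]}$ is a sum of fewer than $L$ terms $\eta\chi_tD_{[i,t-1]}D_{[t+L,j]}$, one for each pattern crossing the cut. Each has absolute value at most $2\eta D_{[i,0]}D_{[1,j]}$. Hence $\psi(0)\le2\eta L$.

For (a), the product of the terms indexed by $T\ne T'$ is odd in $\sigma_t$, where $t$ is the least element of their symmetric difference. Thus $E_PD_\Lambda D'_\Lambda=\sum_T(\eta^2E_P\chi\chi')^{|T|}$, and the bound follows.

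For (b), $\chi'_t$ has mean $0$ under $P$ and mean $\eta E_P\chi\chi'$ under $Q$. For $t<u$, only sets $T$ containing both $t$ and $u$ contribute to $E_P(\chi'_t\chi'_uD_{[t,u+L)})$. This expectation is therefore $0$ if the two intervals overlap, and $(\eta E_P\chi\chi')^2$ otherwise. So the covariances are nonpositive under $Q$, and they vanish under $P$. Chebyshev's inequality at the midpoint of the two means gives (b).

For (c), averaging over a gap of $g$ sites removes every term with a pattern meeting the gap. What remains is the product of the densities on its two sides. Also, each nonconstant term vanishes when averaged over any full block inside one of its patterns, and there are at least $r$ such blocks. ∎

**Proof of Theorem 4.** The two classes are generated by laws $P$ and $Q$. A linear classifier with indicator $\phi$ has risk at least $(1-|E_Q\phi-E_P\phi|)/2$. In each case, $A=A(d)\le\log d$ tends to infinity sufficiently slowly.

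*(a)* Let $X_t=Y_t=\sigma_{t-1}\sigma_t$, where the signs $\sigma_t$ are i.i.d. with mean $0$ under $P$ and mean $\mu=\sqrt{A/d}$ under $Q$. Both sequences are hidden Markov with $\psi(1)=0$. The statistic
$$|1+X_1+X_1X_2+\cdots+X_1\cdots X_d|=\Big|\sum_{t=0}^d\sigma_t\Big|$$
and Chebyshev's inequality show that $\Delta_B\to0$.

Under $P$, the $X_t$ are independent fair signs. The density of their law under $Q$ is
$$D=\sum_{T\subset[0,d],\ |T|\text{ even}}\mu^{|T|}\prod_{t\in T}\sigma_t.$$
For $T=\{t_1<t_2<\cdots\}$, the product is the monomial in the $X_t$ over $(t_1,t_2]\cup(t_3,t_4]\cup\cdots$. It meets fewer than $r$ blocks of length $k$ only if $t_2-t_1<rk$. Hence
$$\|D\|_2^2\le e^{2A},\qquad\|D^{<r}\|_2^2\le drk\mu^4e^{2A}=A^2e^{2A}rk/d.$$
Lemma 3 with $r=\lceil\sqrt{d/k}\rceil$ gives $\Delta^{\mathcal L}(k)\to1/2$.

*(b)* Take $Y_t=\sigma_t$, and let the replacement characters be fair signs. Put
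$$g=\Big\lfloor\frac\tau4\log d\Big\rfloor,\qquad q=\Big\lfloor\frac{\log d}{8\log\{1/(1-\varepsilon)\}}\Big\rfloor,\qquad L=qg+1,\qquad\chi=\prod_{i=0}^q\sigma_{1+ig}.$$
Construct $Q$ by Lemma 4 with $\eta=(1-\varepsilon)^{-q-1}\eta'$, where $\eta'=\sqrt{A/d}$. Then $\eta\le C\sqrt A\,d^{-3/8}$. For large $d$, we have $\psi(0)\le d^{-1/4}\le e^{-g/\tau}$ and $\psi(g)=0$. So $\psi(n)\le e^{-n/\tau}$ for all $n$.

Noise multiplies a monomial of degree $j$ in the density by $(1-\varepsilon)^j$. The observed law is therefore that of Lemma 4 with $\eta'$ in place of $\eta$. Lemma 4(b) gives $\Delta_B\le8/A$.

Use blocks of length $\max\{k,g\}=o(L)$. Lemma 4 gives $\|D\|_2^2\le e^A$ and $D^{<r}=0$, with $r\to\infty$ at a rate not depending on $A$. Lemma 3 completes this case.

*(c)* Fix $\vartheta\in(\kappa/\lambda,1)$, and put
$$b=\lfloor\vartheta\tau\log\log d\rfloor,\quad p=\frac{e^{-b/\tau}}{4b},\quad g=\Big\lfloor\frac\tau5\log d\Big\rfloor,\quad L=\Big\lfloor\frac{\varepsilon^{-b}}b\Big\rfloor,\quad\eta=\sqrt{A/d}.$$
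Then $L=(\log d)^{\vartheta\lambda-o(1)}$ and $pg/b=(\log d)^{1-\vartheta-o(1)}$.

Let $\omega_t=(\xi_t,e_t)$ have independent components. Here $\xi_t=\pm1$ with probability $p/2$ each and $\xi_t=0$ otherwise, while $e_t$ is Bernoulli$(\varepsilon)$. Call $u$ a *start* if $\xi_u\ne0$ and $\xi_{u-1}=\cdots=\xi_{u-b+1}=0$. Starts are at least $b$ apart. Put $R_t=\xi_u$ on the *run* $[u,u+b)$ of each start $u$, and $R_t=0$ elsewhere.

The source is $Y_t=(\sigma_t,R_t)$. The noise replaces $Y_t$ by an erasure symbol when $e_t=1$, so there are seven characters. With $\Lambda_0=(2b,L-b]$, define
$$\chi=\sigma_1\sigma_L\,1\{\text{any $g$ consecutive sites of $\Lambda_0$ contain a start}\}\prod_{\text{starts }u\in\Lambda_0}\xi_u.$$
Construct $Q$ from $\chi$. Since $\chi$ does not involve $(e_t)$, the noise remains independent of the source under $Q$.

An interval of $g+3b$ sites meeting $[1,L]$ contains either an end point or $g$ consecutive sites of $\Lambda_0$. The starts depend only on $(|\xi_t|)$, and the signs at the starts are conditionally independent and fair. So Lemma 4(c) applies with $g+3b$ in place of $g$.

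We check the mixing rate. The character $Y_t$ is a function of $\zeta_{(t-2b,t]}$. Under $Q$, this gives $\beta(n)=0$ for $n\ge g+5b$, and $\beta(n)\le2\eta L$ for $n\ge2b$.

For $n<2b$, recompute $(Y_t)_{t>n}$ with $\xi_t$ set to zero for all $t\le0$. The result depends only on $(\zeta_t)_{t>0}$. It differs from the original only if $\xi$ is nonzero somewhere in $(-b,0]$. When $n\ge b$, a nonzero value in $[1,b)$ is also needed. Thus
$$\beta(n)\le2\eta L+2bp\quad(n<b),\qquad\beta(n)\le2\eta L+2(bp)^2\quad(b\le n<2b).$$
For large $d$, we have $2\eta L\le e^{-(g+5b)/\tau}/2$. Hence $\beta(n)\le e^{-n/\tau}$ for all $n$. The same argument with $\eta=0$ applies to $P$.

To bound the Bayes risk, divide $(2b,L)$ into pieces by deleting the unerased sites with $R_t\ne-1$. Let $\widehat N$ be the sum of $\lfloor\text{length}/b\rfloor$ over the pieces. Put $\chi'=\sigma_1\sigma_L(-1)^{\widehat N}$ if sites $1$ and $L$ are unerased, and $\chi'=0$ otherwise. This is a pattern, and it is a function of $X_1,\ldots,X_L$. Under $P$, consider three exceptional events.

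- The indicator in $\chi$ vanishes. This has probability at most $L(1-p/2)^{\lfloor g/b\rfloor}\to0$.
- Some $\xi_t$ with $t\in(b,2b]\cup(L-b,L]$ is nonzero. This has probability at most $2bp\to0$.
- Some $b$ successive members of $\{t\in(2b,L):R_t\ne-1\}$ are all erased. This has probability at most $L\varepsilon^b\le1/b\to0$.

Outside these events, every piece consists of whole negative runs and fewer than $b$ other sites. Then $\widehat N$ is the number of negative starts in $\Lambda_0$. It follows that $E_P\chi\chi'\to(1-\varepsilon)^2$, and Lemma 4(b) gives $\Delta_B\to0$.

Finally, apply Lemma 3 to $\zeta_{(-2b,d]}$ with blocks of length $\max\{k+2b,g+3b\}=o(L)$. Every observed $k$-word depends on at most two adjacent blocks. Lemma 4 gives $\|D\|_2^2\le e^{2A}$ and $D^{<r}=0$ with $r\to\infty$. Therefore $\Delta^{\mathcal L}(k)\to1/2$. ∎

**Proof of Theorem 5.** Keep $Y_t=\sigma_t$, the noise and $q$ from the proof of Theorem 4(b). Take $g=\lfloor(\tau/8)\log d\rfloor$ and $L=qg+2$. Divide $[2,L-1]$ into $q$ intervals of length $g$. Consider the $N=g^q$ monomials $\chi^{(i)}$ formed from $\sigma_1\sigma_L$ and one sign from each interval. For $\theta\in\{-1,1\}^N$, put
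$$\chi_\theta=(4NL)^{-1/2}\sum_i\theta_i\chi^{(i)}.$$
By Hoeffding's inequality and a union bound, the proportion of $\theta$ with $\max|\chi_\theta|>1$ is at most $2^{L+1}e^{-2L}\le1/2$. Let $\Theta$ be the set of the remaining $\theta$.

For $\theta\in\Theta$, construct $Q_\theta$ with $\eta=(1-\varepsilon)^{-q-2}\eta'$, where $\eta'=L^2/\sqrt d$. Then $\psi(2g)=0$ and, for large $d$, $\psi(0)\le d^{-1/4}\le e^{-2g/\tau}$. The observed sequence thus belongs to $\mathcal M_\psi$, and its law is that of Lemma 4 with parameter $\eta'$. As $E_P\chi_\theta^2=1/(4L)$, the Bayes risk against $P$ is at most $128/L^2\to0$.

Draw $\theta$ uniformly from $\Theta$, and then draw $n+1$ independent observed sequences from the corresponding class. By Lemma 4(a), the chi-square divergence of their joint law from the uniform law is at most
$$E\exp\Big\{\frac{(n+1)L^3}{4\sqrt N}\cdot\frac{|\langle\theta,\theta'\rangle|}{\sqrt N}\Big\}-1,$$
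where $\theta'$ is an independent copy of $\theta$. This is at most four times the same expression for unrestricted uniform sign vectors, for which $\langle\theta,\theta'\rangle/\sqrt N$ is sub-Gaussian. It therefore tends to zero when $n\le N^{1/3}$.

Let the first class be $P$, and let the second be generated by $Q_\theta$. After averaging over $\theta$, the joint law of the training sample and the test sequence is within $o(1)$ of the uniform law, whichever class supplies the test sequence. Every classifier thus has average risk at least $1/2-o(1)$, and so has at least that risk for some $\theta$. Since $N^{1/3}\ge d^{\,c\log\log d}$ for large $d$, the proof is complete. ∎
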